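# Dependence Times Complexity: The Optimal Information-Theoretic Generalization Bound for Every Loss Class

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the information-theoretic generalization bounds for bounded losses can be improved once the loss class is known. Let $\mathfrak R_m$ be the worst-case Rademacher complexity of the class on $m$ pairs of instances. Let $\tau$ bound the dependence, in total variation, between the hypothesis and a single training instance. For *every* class, the largest expected generalization error on $n$ samples is, up to universal constants,

$$\tau\cdot\mathfrak R_{\lceil n\tau^2\rceil}.$$

- *Lower bound.* A permutation invariant, $\tau$-differentially private algorithm has this error.
- *Upper bound.* No algorithm exceeds it, even if its mutual information with the data is infinite. There are no logarithmic factors and no assumptions on covering numbers.

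Hence, the best version of the mutual information bound $\sqrt{I/n}$ for a given class is $\sqrt{I/n}\cdot\mathfrak R_{\lceil I\rceil}$. The same formula is optimal for conditional mutual information, maximal leakage, and differential privacy. It also gives the optimal complexity term in McAllester's PAC-Bayesian bound.

**Keywords:** Generalization, Information-Theoretic Bounds, Rademacher Complexity, Privacy

## 1 Introduction

### 1.1 Background

An algorithm may generalize because its class is simple, or because its output depends weakly on the training set. The monograph of Rodríguez-Gálvez, Thobaben, and Skoglund [1] develops the second explanation. For bounded losses, it derives the slow-rate bounds based on mutual information [2], single-letter mutual information [3], and conditional mutual information [4] from bounds in total variation [1, Section 4.4].

These bounds see the loss only through its range. The monograph shows that they are tight for one linear loss. In the other direction, it combines privacy with the size of a finite instance space to obtain better bounds [1, Section 6.3], later refined in [6]. It ends by asking when a fixed privacy parameter is compatible with a vanishing error.

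This leads to our question: *for a given loss, what is the best bound in terms of the dependence between the hypothesis and the data?* One can always take the minimum of the information-theoretic bound and the Rademacher bound. We show that the right answer is instead a product, with the complexity evaluated at a smaller sample size set by the dependence.

### 1.2 Overview of the Paper

Section 2 fixes the notation. Section 3 gives the lower and upper bounds and compares the resulting guarantees across dependence measures. Section 4 treats PAC-Bayesian guarantees, and Section 5 discusses what remains open. The upper bound is proved in Appendices A and B.

## 2 Preliminaries

### 2.1 The Learning Model

Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a measurable loss. To avoid measurability problems, we assume that there are measurable maps $q_j:\mathcal W\to\mathcal W$ with finite range such that $\ell(q_j(w),z)\to\ell(w,z)$ for all $w,z$. This holds if $\mathcal W$ is countable, or if it is a separable metric space and the loss is continuous in $w$.

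The training set $S=(Z_1,\dots,Z_n)$ has law $P^{\otimes n}$ and empirical measure $P_n$. An algorithm returns $W$. Writing $Pf=\int f\,\mathrm dP$, its generalization error is $\mathrm{gen}(W,S)=(P-P_n)\ell(W,\cdot)$. Its *single-letter total variation* is

$$\Delta(W;S)=\frac1n\sum_{i=1}^n\mathrm{TV}(\mathbb P_{W,Z_i},\mathbb P_W\otimes P).$$

Every bounded measurable $g$ satisfies

$$|\mathbb E(P-P_n)g(W,\cdot)|\le2\|g\|_\infty\,\Delta(W;S).\tag{1}$$

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ is equality up to such constants.

### 2.2 Rademacher Complexity

Let $\sigma_j$ be independent uniform signs. We measure complexity on pairs, as in the randomized-subsample setting:

$$\mathfrak R_m=\sup_{z_1,z_1',\dots,z_m,z_m'}\mathbb E\sup_{w}\frac1m\sum_{j=1}^m\sigma_j\big(\ell(w,z_j)-\ell(w,z_j')\big)\in[0,1].$$

Like the expected generalization error, this quantity ignores terms of the loss that depend only on $w$ or only on $z$. It is at most twice the usual worst-case Rademacher complexity. For real $x>0$, we write $\mathfrak R_x=\mathfrak R_{\lceil x\rceil}$. The proof of Lemma A.1 gives

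$$\mathfrak R_m\le\mathfrak R_k\le3\sqrt{m/k}\;\mathfrak R_m\qquad(k\le m).\tag{2}$$

## 3 Guarantees in Expectation

In this section, we first build a private algorithm that overfits any given class. We then show that no algorithm with the same dependence overfits more.

### 3.1 A Lower Bound: A Private Algorithm for Every Class

**Theorem 3.1.** *Take any loss, any $n\ge1$, and any $\tau\in(0,1]$, and let $m=\lceil n\tau^2\rceil$. Then, there are a finitely supported distribution and a permutation invariant, $(\tau/2)$-differentially private algorithm such that*

$$\mathbb E[\mathrm{gen}(W,S)]\ge\frac{\tau}{33}\,\mathfrak R_m.$$

*Moreover, $\Delta(W;S)\le\tau$, $\ \mathrm I(W;S)\le n\tau^2$, and $\mathrm d\mathbb P_W^S/\mathrm d\mathbb P_W\le2^m$.*

The distribution is spread over $m$ pairs, so each pair is seen about $\tau^{-2}$ times. The imbalance within a pair is then about $1/\tau$, which is just enough for a private algorithm to detect.

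*Proof.* Choose points $z_{j,+},z_{j,-}$ and a map $w:\{\pm1\}^m\to\mathcal W$ with

$$\mathbb E\,\frac1m\sum_j\sigma_j\big(\ell(w(\sigma),z_{j,-})-\ell(w(\sigma),z_{j,+})\big)\ge\mathfrak R_m/2.$$

Let $P$ be the law of $z_{j,y}$ for a uniform label $(j,y)$. The algorithm gives each instance an independent label, uniform among those that carry that point. Instances outside the support get no label. Under $P^{\otimes n}$, the labels are independent and uniform.

Let $D_j$ be the number of labels $(j,+)$ minus the number of labels $(j,-)$, and let $\theta=\tau/8$. Given the labels, the algorithm draws independent signs $B_j$, with probability of $B_j=b$ proportional to $e^{\theta bD_j}$. It returns $w(B)$.

Replacing an instance moves $D$ by at most $2$ in $\ell_1$, and each log-probability is $2\theta$-Lipschitz in $D_j$. Therefore, the algorithm is $4\theta$-differentially private. An $\varepsilon$-differentially private algorithm has $\mathrm I(W;S)\le n\varepsilon^2/2$ on independent data [9], and Pinsker's inequality gives $\Delta\le\sqrt{\mathrm I(W;S)/2n}$.

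The joint law of the labels and $B$ is invariant under permuting the pairs and flipping the signs of any pair. Thus $B$ is uniform, which gives the density bound, and

$$\mathbb E[P_n\mid B]=P+\frac{\kappa}{2n}\sum_jB_j(\delta_{z_{j,+}}-\delta_{z_{j,-}}),\qquad\kappa=\mathbb E[D_1\tanh(\theta D_1)].$$

With $v=n/m\in[1,\tau^{-2}]$, it follows that $\mathbb E[\mathrm{gen}(W,S)]\ge\kappa\mathfrak R_m/(4v)$. Finally, $\mathbb ED_1^2=v$, $\ \mathbb ED_1^4\le4v^2$, and $x\tanh(\theta x)\ge\theta x^2-\theta^3x^4/3$. Hence $\kappa\ge\frac{47}{48}\theta v$. ∎

### 3.2 A Matching Upper Bound

**Theorem 3.2.** *Take any loss, any distribution, and any $\tau\in(0,1]$. Then, every algorithm with $\Delta(W;S)\le\tau$ satisfies*

$$|\mathbb E[\mathrm{gen}(W,S)]|\le C\,\tau\,\mathfrak R_{n\tau^2}.$$

For $\tau=1$, this is the classical Rademacher bound. Replacing $\mathfrak R_{n\tau^2}$ by $1$ gives the total variation bound, up to the constant. By Theorem 3.1, the bound is attained for every class, every $n$, and every $\tau$.

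To see the difficulty, let $m=n\tau^2$. Appendix A gives a net of size $e^{Cm}$ whose uniform deviation is $O(\tau\mathfrak R_m)$. It approximates each loss within $O(\mathfrak R_m)$ on most instances. If this held on all instances, (1) would finish the proof. However, an algorithm with small total variation may place all of its dependence on the exceptional instances. Correcting those one scale at a time costs $\tau\mathfrak R_m$ per scale.

Appendix B simplifies the algorithm instead. It repeatedly halves the information that the output holds about $S$. Each step is charged for the total variation that it removes, plus a summable error, so the charges telescope.

The theorem also has a form that does not mention algorithms.

**Corollary 3.1.** *Let $\mathcal W$ and $\mathcal Z$ be finite. Then, for every $P$ and every $m\le n$, there is a decomposition $\ell=\ell_1+\ell_2$ with*

$$\mathbb E\max_w(P-P_n)\ell_1(w,\cdot)\le C\sqrt{m/n}\;\mathfrak R_m\quad\text{and}\quad\|\ell_2\|_\infty\le C\,\mathfrak R_m.$$

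*Proof.* The expected maximum is the largest value of $\mathbb E(P-P_n)\ell_1(W,\cdot)$ over permutation invariant algorithms. By the minimax theorem, its minimum over $\|\ell_2\|_\infty\le b$ is the largest value of $\mathbb E[\mathrm{gen}(W,S)]-2b\Delta(W;S)$ over those algorithms. Theorem 3.2 bounds the first term by $C\mathfrak R_m\max\{\Delta,\sqrt{m/n}\}$. Take $b=C\mathfrak R_m$. ∎

Thus, every loss is the sum of a part that converges uniformly and a part of small range, to which the bounds of [1] can be applied.

### 3.3 Comparison of the Dependence Measures

The upper bound assumes only a small total variation, while the lower bound has all the stronger properties. Therefore, the usual dependence measures share one answer. Below, $\mathrm I(W;U|\tilde S)$ is the conditional mutual information of [4].

**Corollary 3.2.** *For every loss, the supremum of $\mathbb E[\mathrm{gen}(W,S)]$ over all distributions and all algorithms obeying a constraint below is, up to universal constants, the corresponding value.*

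| Constraint | Largest error |
|---|---|
| $\Delta(W;S)\le\tau$, or $\frac1n\sum_i\sqrt{\mathrm I(W;Z_i)}\le\tau$, with $0<\tau\le1$ | $\tau\,\mathfrak R_{n\tau^2}$ |
| $\mathrm I(W;S)\le I$, or $\mathrm I(W;U\vert\tilde S)\le I$, with $0<I\le n$ | $\sqrt{I/n}\;\mathfrak R_I$ |
| Maximal leakage at most $I$, with $1\le I\le n$ | $\sqrt{I/n}\;\mathfrak R_I$ |
| $(\varepsilon,\delta)$-DP, with $\tau=\max\{\varepsilon,\delta\}\in(0,1]$ | $\tau\,\mathfrak R_{n\tau^2}$ |
| $\mu$-Gaussian DP, with $0<\mu\le1$ | $\mu\,\mathfrak R_{n\mu^2}$ |

*Proof.* Write each value as $\tau\mathfrak R_{n\tau^2}$. Each constraint implies $\Delta\le2\tau$. For the information measures, this follows from Pinsker's inequality and the comparisons in [1, Sections 4.3, 4.4, and 6.2]. For privacy, $\Delta$ is at most the largest total variation between the outputs on neighbouring training sets. Theorem 3.2 and (2) give the upper bounds.

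The algorithm of Theorem 3.1 gives the lower bounds. For maximal leakage, apply it with $n\tau^2=\lfloor I\rfloor$. For the other rows, use that $\mathrm I(W;U|\tilde S)\le\mathrm I(W;S)$, and that an $\varepsilon$-DP algorithm is both $(0,\varepsilon)$-DP and $\sqrt{\pi/2}\,\varepsilon$-Gaussian DP [10]. ∎

**Example 3.1 (Parametric classes).** Suppose that $\mathfrak R_m\asymp\min\{1,\sqrt{d/m}\}$. This holds for classifiers of VC dimension $d$, and for the class of all losses on $d\ge2$ symbols. The largest error is $\min\{\tau,\sqrt{d/n}\}$ up to constants, so combining the two classical bounds gains nothing.

**Example 3.2 (Nonparametric classes).** For the $1$-Lipschitz losses on $[0,1]^d$ with fixed $d\ge3$, the complexity has order $m^{-1/d}$. The largest error then has order $\tau^{1-2/d}n^{-1/d}$. For $d=4$ and $\tau=n^{-1/4}$, both classical bounds give $n^{-1/4}$, while the true rate is $n^{-3/8}$.

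Corollary 3.2 also answers the distribution-free form of the closing question of [1], with the exact rate. At a fixed privacy parameter, the worst-case error vanishes if and only if $\mathfrak R_m\to0$.

**Remark 3.1.** The supremum in $\mathfrak R_m$ cannot be replaced by an average under $P$. Let $P$ be uniform on a very large finite set, and let $P(A)=\tau/2$. Take the subsets of $A$ as hypotheses, with $\ell(w,z)=\mathbb I\{z\notin w\}$. The algorithm returning $S\cap A$ has $\Delta\le\tau$ and error close to $\tau/2$. The averaged complexity is at most $\tau$ at every sample size, so it would predict an error of $O(\tau^2)$.

### 3.4 Bibliographic Remarks

Alabdulmohsin [5] showed that the single-letter total variation governs generalization when the loss is chosen adversarially. For a fixed loss, chaining has been combined with PAC-Bayesian bounds [11] and with mutual information [12]. Amit et al. [14] multiply a uniform convergence bound at sample size $n$ by the square root of the total variation between the full posterior and the prior.

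The closest work is that of J. Liu [13]. It bounds the selection bias of a sub-Gaussian process by a rate-distortion integral truncated at the mutual information, and reports that this is sharp for Gaussian processes. That result is finer in that it treats a fixed process and a fixed law of the output. However, empirical processes need not be sub-Gaussian in their $L^2$ metric, and the truncation does not use the total variation. Alon et al. [15] study optimal rates and scales for uniform convergence, with no constraint on an algorithm. We know of no earlier two-sided formula valid for every bounded loss.

Several ingredients are borrowed:

- The signs in Theorem 3.1 come from the exponential mechanism [16].
- Lemma A.1 uses a standard repetition argument from the theory of Rademacher type.
- Lemma A.2 is a variant of known covering bounds [17, 18, 19]. We prove it by Maurey's sampling method, as used in [20].
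- Lemma A.3 is a margin symmetrization in the style of [21].
- Appendix B uses the pinning argument of [22, 23] and a sequential coupling as in [24].

## 4 PAC-Bayesian Guarantees

The same factor improves McAllester's bound [7], simultaneously for all posteriors.

**Theorem 4.1.** *Let $\mathcal W$ be countable, let $\mathbb Q$ be a prior, and let $\beta\in(0,1)$. Then, with probability at least $1-\beta$, every posterior $\rho$ satisfies*

$$\mathbb E_{w\sim\rho}[\mathrm{gen}(w,S)]\le C\sqrt{\frac Kn}\;\mathfrak R_K+C\sqrt{\frac{\log(2/\beta)}n},$$

*where $K=\min\{n,\lfloor\mathrm D_{\mathrm{KL}}(\rho\Vert\mathbb Q)\rfloor+1\}$.*

The first term is optimal for every class. With the prior $\mathbb P_W$ and $n\tau^2=m$, the posterior of Theorem 3.1 always has relative entropy below $m$, and its mean error is at least $c\sqrt{m/n}\,\mathfrak R_m$.

*Proof.* Let $\psi(k)=\sqrt k\,\mathfrak R_k$. For $k<n$, let $X_k$ be the supremum of the left-hand side over posteriors of relative entropy below $k$. Let $X_n$ be the unrestricted supremum. These suprema can be taken over countably many posteriors, so near-maximizers define algorithms.

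For $k<n$, such an algorithm has $\mathrm I(W;S)\le k$. For every $k\le n$, it therefore has $\Delta\le\sqrt{k/n}$, and Theorem 3.2 gives $\mathbb EX_k\le C\psi(k)/\sqrt n$.

For $j\ge0$, let $k_j$ be the largest $k\le n$ with $\psi(k)\le2^j$. By McDiarmid's inequality and a union bound, with probability at least $1-\beta$,

$$X_{k_j}\le\frac{C2^j}{\sqrt n}+\sqrt{\frac{\log(2^{j+1}/\beta)}{2n}}\quad\text{for all }j.$$

Given $\rho$, take the least $j$ with $\psi(K)\le2^j$. Then $K\le k_j$ and $2^j\le1+2\psi(K)$. ∎

## 5 Discussion and Future Work

For each bounded loss, we found the best distribution-free improvement of the slow-rate bounds in [1]. The improvement is the Rademacher complexity at sample size $n\tau^2$, and it is the same for all the dependence measures in Corollary 3.2.

The constant in Theorem 3.2 is large, so the result concerns rates rather than numerical certificates. We did not treat fast rates, heavy tails, or Wasserstein distances for general metrics. We also leave open a matching formula for each fixed distribution. By Remark 3.1, it cannot be obtained by simply averaging the complexity.

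## Appendix A: Approximating a Class at the Scale of Its Complexity

Here, $\mathcal Z$ and all classes of functions on it are finite. Define

$$r_k(G)=\max_{z_1,\dots,z_k}\mathbb E\max_{g\in G}\Big|\frac1k\sum_j\sigma_jg(z_j)\Big|.$$

We use the following standard facts [8].

- *Symmetrization.* If $Q_k$ is the empirical measure of $k$ draws from $Q$, then $\mathbb E\max_g|(Q_k-Q)g|\le2r_k(G)$.
- *Contraction.* If $\varphi$ is $L$-Lipschitz and $\varphi(0)=0$, then $r_k(\varphi\circ G)\le2Lr_k(G)$.
- *Sudakov–Fernique.* Increasing the variances of all increments of a centered Gaussian process does not decrease its expected maximum.

**Lemma A.1.** *The sequence $r_k$ is non-increasing. For $k\le m$ and $x\in\mathbb R^k$,*

$$\mathbb E\max_g\Big|\sum_{j\le k}x_j\sigma_jg(z_j)\Big|\le3\sqrt m\,\|x\|_2\,r_m.$$

*In particular, $r_k\le3\sqrt{m/k}\,r_m$ and $\|g\|_\infty\le3\sqrt m\,r_m$.*

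*Proof.* An average is the mean of its leave-one-out averages, so $r_{k+1}\le r_k$. By Jensen's inequality, $kr_k$ is non-decreasing.

Scale so that $\|x\|_2^2=m$, and repeat $z_j$ exactly $\lceil x_j^2\rceil$ times. This uses at most $2m$ points. The signs attached to $z_j$ have a symmetric sum, whose mean absolute value is at least $|x_j|/\sqrt2$ by Khintchine's inequality. The left-hand side is non-decreasing in each $|x_j|$, so Jensen's inequality bounds it by $\sqrt2\cdot2m\,r_{2m}\le3m\,r_m$. ∎

The proof needs neither finiteness nor the absolute value, so it also gives (2). In what follows, $t_0=96$.

**Lemma A.2.** *Let $r_m(G)\le1$ and $t\ge t_0$. On any $N$ points, $G$ splits into at most*

$$\exp\Big(C\frac m{t^2}\log^2\big(2+Nt^2/m\big)\Big)$$

*sets of diameter at most $t$ in the supremum norm.*

*Proof.* View $G$ as a subset of $\mathbb R^N$. Its diameter is at most $6\sqrt m$, so assume $t<6\sqrt m$. We show how to halve the diameter of a subset $G'$ of diameter at most $\rho$, for $2t\le\rho\le12\sqrt m$. Let $d=\lceil192^2m/\rho^2\rceil$. Then $d\le m$, $\ d\asymp m/\rho^2$, and $r_d\le\rho/64$.

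Given $\|y\|_1=1$, sample $d$ indices from $|y|$ and average the corresponding signed basis vectors. By symmetrization, some outcome $y'$ has $\max_g|\langle g,y-y'\rangle|\le2r_d$. There are at most $M=\binom{2N+d}d$ possible $y'$.

For each $y'$, keep a maximizer of $\langle\cdot,y'\rangle$ in $G'$. In every direction $y$, some kept element is within $4r_d$ of the maximum over $G'$. By the separation theorem, each $g\in G'$ is therefore within $\rho/16$ of a convex combination of kept elements.

Average $s=\lceil128\log(2+2N/d)\rceil$ independent draws from this combination. By Hoeffding's inequality, some outcome is within $\rho/16$ of the combination at all but $d$ coordinates. At each exceptional coordinate, specify $g$ within $\rho/8$ using one of four values. Thus $G'$ is covered by

$$M^s\binom{4N+d}d\le\exp\big(Cd\log^2(2+N/d)\big)$$

balls of radius $\rho/8$.

Apply this with $\rho=2^jt$ for decreasing $j\ge1$. The result follows from $\sum_j4^{-j}\log^2(2+4^jx)\le C\log^2(2+x)$. ∎

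In the next lemma, $\perp$ is an extra symbol at which all functions vanish.

**Lemma A.3.** *Let $r_m(G)\le1$, let $Q$ be a law on $\mathcal Z\cup\{\perp\}$, and let $q=Q(\mathcal Z)$. For $t\ge t_0$, both*

$$\mathbb E\max_g\big[Q_N(|g|>2t)-2Q(|g|>t)\big]\quad\text{and}\quad\mathbb E\max_g\big[Q(|g|>2t)-2Q_N(|g|>t)\big]$$

*are at most $\frac{Cm}{Nt^2}(1+Nqt^2/m)^{1/4}$. Consequently, for $T\ge2t_0$,*

$$\mathbb E\max_gQ_N(|g|-T)_+\le4\max_gQ(|g|-T/2)_++C\frac mN\Big(1+\frac{Nq}m\Big)^{1/4}.\tag{3}$$

*Proof.* Take independent samples $(X_i)$ and $(X_i')$ of size $N$. Both quantities are at most $\mathbb E\max_g[Q_N(|g|>2t)-2Q_N'(|g|>t)]$.

Condition on the unordered pairs $\{X_i,X_i'\}$, and apply Lemma A.2 to their $N'$ entries other than $\perp$. For each cell, let $B$ be the set of sample points where some member has $|g|>2t$. Every member has $|g|>t$ on $B$. It therefore suffices to bound the maximum over the cells of

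$$\frac1N\sum_i\big(\mathbb I_B(X_i)-2\,\mathbb I_B(X_i')\big).$$

The summands are conditionally independent, and each is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, the expected maximum is at most $3/N$ times the logarithm of the number of cells. Now use $\log^2(2+x)\le C(1+x)^{1/4}$, Jensen's inequality, and $\mathbb EN'=2Nq$. Integrating the first bound over $2t\ge T$ gives (3). ∎

**Lemma A.4.** *Let $r_m(F)\le1/2$, let $Q$ be a law on $\mathcal Z$, and let $0<p\le1/2$. Then $F$ splits into at most $\exp(Cm\log^2(1/p))$ cells such that, for $f,f'$ in the same cell,*

$$Q(|f-f'|>2t_0x)\le p\,e^{-\sqrt x}\quad\text{for all }x\ge1.$$

*Proof.* Fix $t\ge t_0$ and $0<\eta\le1/2$. We first find $\exp(Cmt^{-2}\log^2(1/\eta))$ cells within which $Q(|f-f'|>2t)\le\eta$. One cell suffices if $t\ge3\sqrt m$.

Otherwise, let $N=\lceil C'm/(t\eta)^2\rceil$ for a large universal $C'$. Lemma A.3, applied to $F-F$, gives a sample on which

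$$Q(|f-f'|>2t)\le2Q_N(|f-f'|>t)+\eta\quad\text{for all }f,f'.$$

Apply Lemma A.2 to $F$ on that sample.

Finally, take the common refinement of these partitions for $t=2^jt_0$ and $\eta=p\exp(-2^{(j+1)/2})$, $j\ge0$. The count follows from $\sum_j4^{-j}(\log(1/p)+2^{(j+1)/2})^2\le C\log^2(1/p)$. ∎

The last lemma is Massart's finite class bound with the range replaced by the complexity at sample size $m$.

**Lemma A.5.** *Let $0\in F$ and $r_m(F)\le1/2$. If $G\subseteq F$ has $\log|G|\le Am$ with $A\ge1$, then $r_n(G)\le C\sqrt{Am/n}$ for every $n$.*

*Proof.* Add $0$ to $G$. Fix $n$ points with empirical measure $Q$, and let $X_f=n^{-1/2}\sum_i\gamma_if(z_i)$. All variables $\gamma$ below are independent standard Gaussians. Rademacher averages are at most a constant times Gaussian averages, so it suffices to show $\mathbb E\max_GX_f\le C\sqrt{Am}$.

Let $J=\lceil\log_4m\rceil$. For $0\le j<J$, apply Lemma A.4 to $F/(3\cdot2^j)$, with sample size $\lceil m4^{-j}\rceil$ and $p=1/2$. Its hypothesis holds by Lemma A.1. We obtain a partition $\mathcal A_j$ with $\log|\mathcal A_j|\le Cm4^{-j}$, and with $Q(f-f')^4\le C2^{4j}$ within cells. The partition $\mathcal A_J=\{F\}$ has these properties too. Let $\mathcal A_{-1}$ consist of the singletons of $G$.

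Draw $Z_1',\dots,Z_m'$ from $Q$. Put $s_j=2^{4j/3}$ and

$$\rho_j^2=\max_{f,f'}(Q-Q_m)\min\{(f-f')^2,s_j^2\}+C2^{4j}/s_j^2.$$

Symmetrization and contraction give $\mathbb E\rho_j^2\le C2^{4j/3}$. Since $x^2\le\min\{x^2,s^2\}+x^4/s^2$, any $f,f'$ in the same cell of $\mathcal A_j$ satisfy

$$Q(f-f')^2\le Q_m(f-f')^2+\rho_j^2.$$

Write $\mathcal A_j(f)$ for the cell of $f$. Given the sample, define

$$Y_f=\frac1{\sqrt m}\sum_{k\le m}\gamma_k'f(Z_k')+\sum_{j=0}^J\rho_j\,\gamma_{j,\mathcal A_{j-1}(f)}.$$

For $f\ne f'$, consider the least $j\ge0$ at which they share a cell. They lie in different cells of $\mathcal A_{j-1}$, so $Y_f-Y_{f'}$ has variance at least $Q(f-f')^2$. By Sudakov–Fernique, and by Lemma A.1 for the first sum,

$$\mathbb E\max_GX_f\le C\sqrt m+C\sum_j2^{2j/3}\sqrt{Am4^{-j}}\le C\sqrt{Am}.\qquad∎$$

## Appendix B: Proof of Theorem 3.2

### B.1 Reductions

We may assume that $\mathcal W$ and $\mathcal Z$ are finite. First replace $W$ by $q_j(W)$. Then replace each instance by a representative of its cell in a finite measurable partition, on whose cells the remaining losses vary by at most $\eta$. Neither operation increases $\Delta$ or the complexity, and the expected error converges as $\eta\to0$ and $j\to\infty$. We may also assume that $P$ has full support.

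Fix $w_0,z_0$, and let $F$ consist of the functions

$$f_w(z)=\ell(w,z)-\ell(w,z_0)-\ell(w_0,z)+\ell(w_0,z_0).$$

Then $\mathbb E[\mathrm{gen}(W,S)]=\mathbb E(P-P_n)f_W$. Since $0\in F$, we have $r_k(F)\le2\mathfrak R_k$.

If $n\tau^2<1$, the theorem follows from (1) and $\|f_w\|_\infty\le r_1(F)$. Otherwise, increase $\tau$ by a factor of at most $\sqrt2$, so that $n\tau^2$ equals its ceiling $m$. Unless $F=\{0\}$, rescale so that $r_m(F)=1/4$. As $F$ can be replaced by $-F$, it remains to prove

$$\mathbb E(P_n-P)f_W\le C\tau.$$

The left-hand side is at most $2r_n(F)\le1/2$. Hence, we may assume that $\tau$ is below a small universal constant.

### B.2 Removing a Net

Let $\pi f$ and $\pi_0f$ be fixed representatives of the cells of $f$ in Lemma A.4, with $Q=P$ and with $p=\tau$ and $p=1/2$, respectively. Put $V_*=\pi f_W$ and decompose

$$f_W=(f_W-\pi f_W)+\pi_0V_*+u_*,\qquad u_*=V_*-\pi_0V_*.$$

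Each $v=f-\pi f$ has $P(|v|-2t_0)_+\le C\tau$. Clip the first term at $\pm4t_0$. The clipped part contributes at most $C\tau$ by (1). So does the remainder, by (3) with $N=n$. The second term contributes at most $2r_n(\pi_0F)\le C\tau$ by Lemma A.5.

The third term lies in $\mathcal U=\{f-\pi_0f:f\in F\}$. Write $[u]_a$ for $u$ clipped to $[-a^3,a^3]$. By contraction, each clipped class has $r_m\le1$. The tail bound of Lemma A.4 gives, for $u\in\mathcal U$ and $a\ge1$,

$$\big\|(|u|-a^3/2)_+\big\|_{L^2(P)}\le Ce^{-ca^{3/2}}\le C4^{-a}.\tag{4}$$

Let $a_1=\lfloor\log_4(1/\tau)\rfloor$. By (3) and (4), replacing $u_*$ with $[u_*]_{a_1}$ costs at most $C\tau$. We are left to show

$$\mathbb E(P_n-P)[u_*]_{a_1}\le C\tau.\tag{5}$$

### B.3 Halving the Information

For a finite-valued random variable $V$, jointly distributed with $S$, define

$$h_V(z)=\frac{\mathbb E[P_n(z)\mid V]}{P(z)}-1,\qquad\Lambda(V)=\frac12\,\mathbb E\,P|h_V|.$$

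For an integer $1\le a\le a_1$, say that $V$ has *level $a$* if $\Lambda(V)\le\tau$ and $\mathrm I(S;V)\le2^am$. Note that $\tau\le4^{-a}$ for these $a$. The variable $V_*$ has level $a_1$. Indeed, $\Lambda(V_*)\le\Delta(W;S)$, and its entropy is at most $Cm\log^2(1/\tau)\le2^{a_1}m$.

Let $\phi(x)=(1+x)\log(1+x)-x$. Convexity of the relative entropy and independence of the instances give $\mathbb E\,P\phi(h_V)\le\mathrm I(S;V)/n$. Hence, at level $a$, the function $h=h_V$ satisfies

$$\mathbb E\,P\big[h^2\,\mathbb I\{|h|\le1\}+h\log(eh)\,\mathbb I\{h>1\}\big]\le C2^a\tau^2.\tag{6}$$

We encode $h_V$ as a law $\mu_V$ on $(\mathcal Z\times\{\pm1\})\cup\{\perp\}$. It gives mass $\frac12P(z)(yh_V(z))_+$ to $(z,y)$, and the remaining mass to $\perp$. Extend functions by $g(z,y)=yg(z)$ and $g(\perp)=0$. For independent draws $X_k$ from a law $\mu$ on this space, let

$$\Phi_{N,a}(\mu)=\mathbb E\max_{u\in\mathcal U}\frac1N\sum_{k\le N}[u]_a(X_k).$$

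As in Lemma A.1, this is non-increasing in $N$. Our potential is

$$\Psi_a(V)=\mathbb E\,\Phi_{N_a,a}(\mu_V),\qquad N_a=\lceil a^3m/\tau\rceil.$$

**Lemma B.1.** *There is a universal integer $a_0$ with the following property. If $a_0<a\le a_1$ and $V$ has level $a$, then some $V'$ of level $a-1$ satisfies $\Lambda(V')\le\Lambda(V)$ and*

$$\Psi_a(V)\le\Psi_{a-1}(V')+C\big(\Lambda(V)-\Lambda(V')\big)+C\tau/a^2.$$

The lemma implies (5). Since $u_*$ is a function of $V_*$, the left-hand side of (5) equals $2\,\mathbb E\,\mu_{V_*}[u_*]_{a_1}$. By Jensen's inequality, this is at most $2\Psi_{a_1}(V_*)$. Apply the lemma from level $a_1$ down to level $a_0$. The differences of $\Lambda$ sum to at most $\tau$, and $\sum_aa^{-2}$ is finite. At the last level, $\Psi_{a_0}(V)\le a_0^3\Lambda(V)\le a_0^3\tau$. This proves Theorem 3.2.

*Proof of Lemma B.1.* Put $N=N_a$ and $L=a^{11}$. Given $V$, draw $X_1,X_2,\dots$ independently from $\mu_V$, and independently of $S$. Let

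$$\nu_s=\mathbb E[\mu_V\mid X_1,\dots,X_s].$$

This is the conditional law of $X_{s+1}$. It is a martingale in $s$, and its expected mass outside $\perp$ is $\Lambda(V)\le\tau$.

*Step 1: One draw carries little information.* Compare $\mu_V$ with the law that gives mass $\tau P(z)/2$ to each $(z,y)$ and mass $1-\tau$ to $\perp$. With $h=h_V$, this yields

$$H:=\mathrm I(V;X_1)\le\tfrac12\,\mathbb E\,P\big[|h|\log(|h|/\tau)\big]+2\tau.$$

Where $|h|\le1$, use $\log(|h|/\tau)\le a+|h|/(2^a\tau)$. Where $h>1$, use $\log(h/\tau)\le\log(eh)\log(e/\tau)$. By (6) and $2^a\le\tau^{-1/2}$,

$$H\le Ca\tau+C2^a\tau^2\log(e/\tau)\le Ca\tau.$$

*Step 2: The choice of $V'$.* Let $H_s=\mathbb E\,\mathrm D_{\mathrm{KL}}(\nu_s\Vert\nu_0)$, which is at most $H$ by convexity. For $s'\ge s$, the martingale property gives

$$\mathbb E\,\mathrm D_{\mathrm{KL}}(\nu_{s'}\Vert\nu_s)=H_{s'}-H_s.$$

Thus $H_s$ is non-decreasing, and some $s\in\{0,N,\dots,(L-1)N\}$ has $H_{s+N}-H_s\le H/L$. Set $V'=(X_1,\dots,X_s)$. If $a_0$ is large enough,

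$$\mathrm I(S;V')\le\mathrm I(V;V')\le sH\le Ca^{15}m\le2^{a-1}m.$$

Also, $h_{V'}=\mathbb E[h_V\mid V']$, so $\Lambda(V')\le\Lambda(V)$. Hence $V'$ has level $a-1$.

*Step 3: Replacing $\mu_V$ by $\nu_s$.* The block $X_{s+1},\dots,X_{s+N}$ has the law of the sample defining $\Psi_a(V)$. Generate it sequentially, drawing $(X_{s+k},Y_k)$ from a maximal coupling of $\nu_{s+k-1}$ and $\nu_s$. Given $V'$, the $Y_k$ are independent with law $\nu_s$.

The squared Hellinger distance is at most the relative entropy. Therefore, by the Cauchy–Schwarz inequality,

$$\mathbb P[X_{s+k}\ne Y_k]\le\mathbb E\sum_{x\ne\perp}|\nu_{s+k-1}(x)-\nu_s(x)|\le\sqrt{4\tau H/L}\le C\tau a^{-5}.$$

Each mismatch changes a summand by at most $2a^3$, so

$$\Psi_a(V)\le\mathbb E\,\Phi_{N,a}(\nu_s)+C\tau/a^2.\tag{7}$$

*Step 4: Removing the mass that cancels.* We have $\nu_s(z,+)-\nu_s(z,-)=\frac12P(z)h_{V'}(z)$. Hence $\nu_s(z,y)=\mu_{V'}(z,y)+\omega(z)$ for some $\omega\ge0$. The common mass $\delta=2\sum_z\omega(z)$ has mean $\Lambda(V)-\Lambda(V')$.

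Given $V'$, a draw from $\nu_s$ comes from this common part with probability $\delta$, and its sign is then uniform. Replacing such draws by $\perp$ produces draws from $\mu_{V'}$. If there are $M$ of them, Lemma A.1 bounds their expected contribution to the maximal sum by $M+3\sqrt{mM}\le C(M+m)$. Since $\mathbb EM=N\,\mathbb E\delta$ and $m/N\le\tau/a^3$,

$$\mathbb E\,\Phi_{N,a}(\nu_s)\le\mathbb E\,\Phi_{N,a}(\mu_{V'})+C\big(\Lambda(V)-\Lambda(V')\big)+C\tau/a^3.\tag{8}$$

*Step 5: Lowering the clipping level.* Let $T=(a-1)^3$, which is at least $2t_0$ for large $a_0$. Then $|[u]_a-[u]_{a-1}|=(|[u]_a|-T)_+$. Apply (3) to the clipped class, conditionally on $V'$, and then use Jensen's inequality. The expected cost of lowering the level is at most

$$2\,\mathbb E\max_uP\big[(|[u]_a|-T/2)_+\,|h_{V'}|\big]+C\frac mN\Big(1+\frac{N\tau}m\Big)^{1/4}.$$

The second term is at most $C\tau a^{-9/4}$. In the first term, use the Cauchy–Schwarz inequality and (4) where $|h_{V'}|\le1$, and use $|[u]_a|\le a^3$ elsewhere. By (6) and $\tau\le4^{-a}$, it is at most

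$$C4^{-a}2^{a/2}\tau+Ca^32^a\tau^2\le C\tau/a^2.$$

Since $N\ge N_{a-1}$, we obtain

$$\mathbb E\,\Phi_{N,a}(\mu_{V'})\le\Psi_{a-1}(V')+C\tau/a^2.\tag{9}$$

Combining (7), (8), and (9) proves the lemma. ∎
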